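# Hidden Components: A Superpolynomial Lower Bound for Learning Homology from Noisy Data in Low Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niyogi, Smale and Weinberger studied data drawn from a $d$-dimensional submanifold of $\mathbb R^D$ with condition number $\tau$, displaced by Gaussian noise of variance $\sigma^2$ in each normal direction. When $\sigma\sqrt{D-d}$ is a small multiple of $\tau$ and the codimension is high, they recover the homology from a sample polynomial in the normalized volume $N$. We show that no algorithm achieves this without a hypothesis on the codimension. Fix any $\varepsilon\in(0,1]$ and let $\sigma=\varepsilon\tau$. For large $d$ we construct a class of hypersurfaces in $\mathbb R^{d+1}$, with $N=\exp(O(d\log d))$, on which counting connected components takes $\exp(\Omega_\varepsilon(d^{4/3}))$ samples, even under uniform sampling. Telling one sphere from two also takes superpolynomially many samples. For uniform sampling and $D\le 2d$, the noise level at which polynomial learning ends is of order $\tau/\sqrt D$. The examples are nested spheres with microscopic random ripples, tuned so that the Gaussian tails of the outer spheres conceal an inner one.

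## 1 Introduction

The statistical cost of learning the topology of a manifold is usually measured by the number $N$ of small patches needed to cover it. If every patch receives a data point, and no data point strays far, a union of balls around the data has the right homotopy type [2]. Although $N$ is exponential in the dimension of the manifold, it is a natural benchmark, and one would like small noise to raise the cost to at most a fixed power of $N$.

Niyogi, Smale and Weinberger [1] (henceforth NSW) proved a result of this kind for Gaussian noise in the normal directions. They ask that the typical displacement $\sigma\sqrt{D-d}$ of a data point be small compared with the condition number $\tau$. Their sample bound also uses a second hypothesis, that the codimension $D-d$ is high. This second hypothesis looks technical. Low codimension means fewer noisy coordinates, and on a hypersurface each point is merely pushed a short way along a line.

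As an example, take several concentric spheres of high dimension, with gaps a million times larger than $\sigma$. Almost every data point lies next to the sphere that produced it. The innermost sphere, however, has exponentially less area than the others, so its own points may be outnumbered by rare arrivals from outside. This need not be fatal. The noise law is known, and one might hope to learn the outer spheres, compute the background they produce, and subtract it. We are led to two questions.

1. Does a small typical displacement, by itself, allow homology to be learned from $N^{O(1)}$ samples?
2. If not, how much noise can be tolerated in low codimension?

We answer the first question negatively, for all estimators and for the simplest invariant, the number of components. The background near the inner sphere depends on ripples in the outer spheres that are far too fine for the sample to resolve. By changing the frequencies with which various ripples occur, we lower this background by almost exactly the contribution of one more sphere. For the second question we show that, under uniform sampling and for $D\le2d$, the threshold is of order $\tau/\sqrt D$.

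Earlier lower bounds have different sources. Balakrishnan et al. [3, 4] found minimax rates for homology inference with the dimensions held fixed. Their bounds come from small features that the sample fails to visit, and they leave aside the noise model of NSW. Genovese et al. [5] treat bounded normal noise, and Attali et al. [9] find sharp constants for samples within a bounded distance of the manifold. Fefferman et al. [8] give upper bounds for large additive Gaussian noise under a convexity assumption.

The closest result is that of Regev and Vijayaraghavan [6], following Moitra and Valiant [7]. They prove superpolynomial lower bounds for mixtures of Gaussians, the case $d=0$. In their examples the typical displacement is much larger than the distance between components. In ours it is an arbitrarily small fraction of that distance.

Two of our tools are classical in statistical lower bounds: moment matching combined with a Hermite expansion [11, 12], and averaging over random local perturbations [13]. The new step is geometric. We realize the required signed weights by the areas of smooth closed hypersurfaces, in such a way that the effects of all tilted normal lines cancel exactly on average.

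## 2 Problem Formulation and Results

### 2.1 The Model

A *manifold* will mean a smooth compact $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$ without boundary, not necessarily connected, with $1\le d<D$. Its *condition number*, or reach, is the largest radius at which its open normal bundle is embedded. By Federer's criterion [10, Theorem 4.18], the condition number is at least $\tau$ exactly when

$$\operatorname{dist}(y-x,\,T_x\mathcal M)\le \frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in\mathcal M. \tag{1}$$

A data point is produced by drawing $X$ uniformly from $\mathcal M$ and adding a centered Gaussian vector in the normal space at $X$, with covariance $\sigma^2I_{D-d}$. We write $\mu_{\mathcal M}$ for its law. This is the model of NSW with constant density.

Let $v_d$ be the volume of the unit ball of $\mathbb R^d$, and put

$$r=\frac{\tau}{100},\qquad N(\mathcal M)=\frac{\operatorname{vol}(\mathcal M)}{v_dr^d},\qquad \kappa=\frac{\sigma\sqrt d}{\tau}.$$

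An estimator *counts components on a class with $n$ samples* if, for every $\mathcal M$ in the class, it returns the number of components of $\mathcal M$ with probability at least $2/3$ from $n$ independent draws from $\mu_{\mathcal M}$. It may know $\sigma$ and the class, may be randomized, and has unlimited computing power.

The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for the total mass norm of a signed measure, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$.

### 2.2 Main Theorem

**Theorem 2.1 (Main Theorem)** *There are absolute constants $c,C>0$ such that the following holds whenever $D>d$, $\sigma\le\tau$ and $\kappa\ge C$.*

*(a) Consider the manifolds with condition number at least $\tau$ that lie in a given ball of radius $C\kappa^{4/3}\tau$ and satisfy $N(\mathcal M)\le N:=\kappa^{2d}$. Counting components on this class requires*

$$n\ \ge\ \exp\!\big(c\,d\,\kappa^{2/3}\big)\ =\ N^{\,c\kappa^{2/3}/(2\log\kappa)}.$$

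*(b) Consider the manifolds with condition number at least $\tau$ that lie in a given ball of radius $C\tau$, satisfy $N(\mathcal M)\le C^d$, and are diffeomorphic to one or two copies of $S^d$. Counting components on this class requires*

$$n\ \ge\ \exp\!\big(c\,d\sqrt{\log\kappa}\big).$$

Several comments are in order.

1. Take $D=d+1$ and $\sigma=\varepsilon\tau$, with $\varepsilon$ fixed and as small as we please. For large $d$, part (a) gives $n\ge\exp(c\varepsilon^{2/3}d^{4/3})$. The whole ambient ball can be covered by $\exp(O(d\log d))$ balls of radius $\sigma$. Thus the sample must be superpolynomially larger than a grid that fills the ambient ball at the scale of the noise.

2. Proposition 5.1 and Theorem 5.1 of [1] state a sample bound of order $N^2$, up to logarithms and factors $C^d$. Those statements do not repeat the codimension hypothesis, although their proofs use it through Lemma 5.5 there. With the condition number and the density read as lower bounds known to the learner, Theorem 2.1 shows that the hypothesis cannot be omitted, whatever the algorithm.

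3. The parameter $\kappa$ is tied to the *hotspots* of NSW, the points off the manifold where the density blows up. For the unit sphere in $\mathbb R^{d+1}$, with $\tau=1$, the density at radius $t$ is proportional to
$$t^{-d}\big(e^{-(t-1)^2/2\sigma^2}+e^{-(t+1)^2/2\sigma^2}\big).$$
If $\kappa>1/2$, then $t(1-t)<d\sigma^2$ for all $t$, and this function is decreasing. The hotspot at the center has then absorbed the sphere: every superlevel set of the density is a ball.

4. The theorem is asymptotic in nature. Its constants are poor, and we have not tried to improve them.

The next result shows that the lower bound begins at the right noise level. Its proof is the cleaning argument of NSW with a packing estimate added. A similar condition appears in [3] for additive noise.

**Theorem 2.2** *Suppose $\sigma\sqrt D\le\tau/400$ and $0<\delta<1$. There is an algorithm which, for every manifold with condition number at least $\tau$ and $N(\mathcal M)\le N$, recovers the homotopy type with probability at least $1-\delta$ from $n\ge C^dN\log(N/\delta)$ draws from $\mu_{\mathcal M}$.*

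We will see that $N(\mathcal M)\ge12^d$ always holds, so this bound is polynomial in $N$. For $D\le 2d$, therefore, a fixed power of $N$ suffices when $\kappa\le1/600$, and no fixed power suffices when $\kappa\to\infty$ with $\sigma\le\tau$. The two theorems also determine how much codimension the noise condition of NSW needs.

**Corollary 2.3** *Let $(d,D)$ range over a set of pairs with $1\le d<D$. Under uniform sampling, the following are equivalent.*

*(i) For some $\varepsilon>0$ and some fixed polynomial $p$, homology can be learned with probability $2/3$ from $p(N)$ samples whenever $\sigma\sqrt{D-d}\le\varepsilon\tau$.*

*(ii) The ratio $(D-d)/d$ is bounded away from zero.*

PROOF: If $D-d\ge\gamma d$, then $D\le(1+1/\gamma)(D-d)$, and Theorem 2.2 applies for a suitable $\varepsilon$. If $(D-d)/d\to0$ along a sequence, take $\sigma=\min(\varepsilon,1)\,\tau/\sqrt{D-d}$. Then $\kappa\to\infty$, and the exponent of $N$ in Theorem 2.1(a) is unbounded. $\square$

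## 3 The Basic Construction

It suffices to prove Theorem 2.1 for $D=d+1$. Indeed, including $\mathbb R^{d+1}$ in $\mathbb R^D$ preserves (1) and only appends Gaussian coordinates independent of everything else. By scaling, we take $\tau=1/2$ in Sections 3–5.

Let $d\omega$ be the uniform probability measure on the unit sphere $S^d$, and let $V(t)$ be the measure of a cap of angular radius $t$. Then $V'(t)=\sin^{d-1}t\big/\int_0^\pi\sin^{d-1}$. The denominator is at least $2\int_0^{\pi/2}\sin^{d-1}\cos=2/d$, so

$$V(t)\le t^d/2. \tag{2}$$

The construction has three parameters: a number of sheets $m\ge1$, an integer $j\ge1$, and an angular scale $\ell\le\ell_0$, where $\ell_0$ is a small absolute constant. Put

$$G=10^4,\quad R_i=(2i-1)G,\quad R=2mG,\quad h=\ell^3,\quad \eta=\frac h{2j},\quad J=mj,$$

and let $\rho_a=\ell(1+a/d)$ for $0\le a\le d$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The *bump* with center $z\in S^d$, height $s\in[0,h]$ and radius $\rho\in[\ell,2\ell]$ is the function

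$$\omega\longmapsto s\,\chi\!\left(\frac{\operatorname{dist}(\omega,z)-\rho}{\ell}\right).$$

It consists of a plateau of radius $\rho$ surrounded by a slope of width $\ell$.

Given $k\in\{0,1\}$ and probability distributions $\pi_1,\dots,\pi_m$ on $\{0,\dots,2j-1\}\times\{0,\dots,d\}$, we generate a random hypersurface as follows.

1. Draw a Poisson process on $S^d$ with intensity $\lambda\,d\omega$, where $\lambda=1/V(6\ell)$.
2. Give each point $m$ independent marks, the $i$th having law $\pi_i$.
3. Call a point *isolated* if no other point lies within distance $6\ell$ of it.
4. Let $u_i$ be the sum of one bump for each isolated point. If the $i$th mark of the point is $(l,a)$, its bump has height $l\eta$ and radius $\rho_a$.
5. Let $\mathcal M$ be the union of the sheets $\{(R_i+u_i(\omega))\,\omega:\omega\in S^d\}$ for $1\le i\le m$. If $k=1$, add the unit sphere.

### 3.1 Remarks on the Geometry

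Step 3 is Matérn's hard-core thinning [14]. It makes the supports of the bumps on each sheet disjoint. By the Mecke formula, the expected number of isolated points is $\lambda_*=\lambda e^{-\lambda V(6\ell)}=\lambda/e$. Hence (2) gives

$$1/\lambda_*\le2(6\ell)^d. \tag{3}$$

**Lemma 3.1** *If $\ell_0$ is small enough, every outcome $\mathcal M$ has condition number at least $1/2$, lies in the ball of radius $R$, and is diffeomorphic to $m+k$ copies of $S^d$. Moreover,*
$$N(\mathcal M)\le2(d+1)(m+1)(400R)^d.$$

PROOF: On the slope of a bump, the distance to the center has gradient of length $1$ and Hessian of operator norm at most $\cot\ell\le1/\ell$. Therefore
$$0\le u_i\le\ell^3,\qquad |\nabla u_i|\le C\ell^2,\qquad \|\nabla^2u_i\|_{\rm op}\le C\ell .$$

Fix a smooth function $\zeta$ supported in $(-1,1)$ with $\zeta(0)=1$, and define
$$\Phi(x)=x+\sum_{i=1}^m\zeta(|x|-R_i)\,u_i\!\left(\frac x{|x|}\right)\frac{x}{|x|}.$$
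The summands have disjoint supports. On $|x|\ge1$, the first two derivatives of $|x|$ and $x/|x|$ have operator norms bounded independently of $d$. So $d\Phi-I$ and $d^2\Phi$ have operator norms at most $C\ell\le1/10$. In particular, $\Phi$ is a diffeomorphism and $|\Phi(y)-\Phi(x)|\ge0.9|y-x|$.

Now $\mathcal M=\Phi(\Sigma)$, where $\Sigma$ is a union of concentric round spheres with condition number at least $1$. For $x,y\in\Sigma$, (1) and Taylor's formula give
$$\operatorname{dist}\big(\Phi(y)-\Phi(x),\,T_{\Phi(x)}\mathcal M\big)\le\left(\frac{1.1}2+\frac{0.1}2\right)|y-x|^2\le|\Phi(y)-\Phi(x)|^2 .$$
This is (1) with $\tau=1/2$.

Write $\varrho=R_i+u_i(\omega)$ and $p=|\nabla u_i(\omega)|$. The area element of the $i$th sheet is $\operatorname{vol}(S^d)\,d\omega$ times the *area factor*

$$\varrho^{d-1}\sqrt{\varrho^2+p^2}\ \in\ [R_i^d,(2R_i)^d]. \tag{4}$$

Since $\operatorname{vol}(S^d)=(d+1)v_{d+1}\le2(d+1)v_d$ and $r=1/200$, the bound on $N(\mathcal M)$ follows. $\square$

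## 4 Analysis of the Random Ripples

We first show that a sample of moderate size sees only an average over the ripples.

Each component of $\mathcal M$ has one point $x$ in the direction $\omega$. Take the law of $x+\sigma g\mathbf n$, where $\mathbf n$ is the unit normal at $x$ and $g$ is a standard Gaussian, and multiply it by the area factor (which is $1$ on the unit sphere). Let $\Lambda_\omega$ be the sum of these measures over the components, and let $\Lambda=\int\Lambda_\omega\,d\omega$. Then $\mu_{\mathcal M}=\Lambda/\|\Lambda\|$. Define
$$A=\mathbb E\|\Lambda\|,\qquad \bar\mu=\frac{\mathbb E\Lambda}{A}.$$

The law of $\mathcal M$ is rotation invariant, and hence so is $\bar\mu$. Rotation invariance and (4) also give

$$\mathbb E\|\Lambda_\omega\|=A,\qquad \|\Lambda_\omega\|\le2^dA,\qquad A\ge mG^d. \tag{5}$$

**Lemma 4.1** *For every $n$ there is a prior on the outcomes of the construction with the following property. If $\mathcal M$ is drawn from the prior and then $n$ points are drawn from $\mu_{\mathcal M}$, their joint law $P$ satisfies*
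$$\mathrm{TV}(P,\bar\mu^{\otimes n})\le\tfrac12n^2(36\ell)^d .$$

PROOF: Reweight the law of $\mathcal M$ by $\|\Lambda\|^n/\mathbb E\|\Lambda\|^n$. This removes the random normalization:
$$P=\frac{\mathbb E[\Lambda^{\otimes n}]}{\mathbb E\|\Lambda\|^n},$$
where expectations still refer to the original construction.

The measure $\Lambda_\omega$ is determined by the marked Poisson points within distance $9\ell$ of $\omega$. Call a tuple of directions *separated* if all mutual distances exceed $18\ell$. For such a tuple, the measures $\Lambda_{\omega_t}$ are independent. Put $v=V(18\ell)$ and
$$\Theta=A^{-n}\int_{\text{separated}}\ \bigotimes_{t=1}^n\mathbb E\Lambda_{\omega_t}\ d\omega_1\cdots d\omega_n .$$
Then $\Theta\le\bar\mu^{\otimes n}$ and $A^n\Theta\le\mathbb E[\Lambda^{\otimes n}]$ as measures. By (5), $\|\Theta\|\ge1-n^2v/2$.

To bound the denominator of $P$, call an index $t$ *crowded* if $\omega_t$ lies within $18\ell$ of an earlier direction. The remaining directions are separated, so (5) gives
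$$\mathbb E\prod_{t=1}^n\|\Lambda_{\omega_t}\|\le A^n\,2^{d\cdot\#\{\text{crowded indices}\}} .$$
Integrating over $\omega_n,\dots,\omega_1$ in that order, we obtain
$$\mathbb E\|\Lambda\|^n\le A^n\prod_{t=1}^n\big(1+2^d(t-1)v\big)\le A^n\exp(2^{d-1}n^2v).$$

Thus both $P$ and $\bar\mu^{\otimes n}$ dominate $\exp(-2^{d-1}n^2v)\,\Theta$, a measure of mass at least $1-2^dn^2v$. Their distance is at most $2^dn^2v$, and (2) finishes the proof. $\square$

## 5 Analysis of the Averaged Distribution

We now choose the marks so that $\bar\mu$ is almost the same for $k=0$ and $k=1$. A rotation invariant measure is determined by its *radial part*, the image under $y\mapsto|y|$. Passing to radial parts preserves the distance between two such measures.

At the point $x=\varrho\omega$ of a sheet, with $p=|\nabla u_i|$, the unit normal is $\mathbf n=(\varrho\omega-\nabla u_i)/\sqrt{\varrho^2+p^2}$. Therefore
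$$|x+t\mathbf n|^2=\varrho^2+\frac{2t\varrho^2}{\sqrt{\varrho^2+p^2}}+t^2 .$$
So the contribution of this point to the radial part of $\Lambda_\omega$ is a measure $F(\varrho,p)$ that depends only on $\varrho$ and $p$. When $p=0$,
$$F(\varrho,0)=\varrho^dq_\varrho,\qquad\text{where $q_\varrho$ is the law of }|\varrho+\sigma g| .$$

Adding a bump of height $s$ and radius $\rho$ to the $i$th sheet changes the radial part of $\Lambda$ by

$$E_i(s,\rho)=V(\rho)\big[F(R_i+s,0)-F(R_i,0)\big]+\int_0^\ell H_{i,s}(y)\,V'(\rho+y)\,dy, \tag{6}$$

where
$$H_{i,s}(y)=F\big(R_i+s\chi(y/\ell),\ s|\chi'(y/\ell)|/\ell\big)-F(R_i,0).$$

The first term of (6) comes from the plateau and the second from the slope. In high dimension the slope carries most of the area of a bump, and its tilted normal lines miss the center, so it cannot be neglected. However, $H_{i,s}$ does not depend on $\rho$, and this lets us cancel it.

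### 5.1 Cancelling the Slopes

**Lemma 5.1** *There are real numbers $\gamma_0,\dots,\gamma_d$ with $|\gamma_a|\le(18/\ell)^d$ such that*
$$\sum_a\gamma_aV(\rho_a)=1,\qquad \sum_a\gamma_aV'(\rho_a+y)=0\quad\text{for all }y\in[0,\ell].$$
*Consequently, for all $i$ and $s$,*

$$\sum_a\gamma_aE_i(s,\rho_a)=(R_i+s)^dq_{R_i+s}-R_i^dq_{R_i}. \tag{7}$$

PROOF: Let $\nu=\ell/d$ and $\mathcal F=\{-(d-1),-(d-3),\dots,d-1\}$. The function $V'$ lies in the span $\mathcal T$ of the exponentials $e^{\mathrm if\rho}$, $f\in\mathcal F$. The polynomial
$$B(z)=\prod_{f\in\mathcal F}(z-e^{\mathrm if\nu})=\sum_{a=0}^dB_az^a$$
has real coefficients with $|B_a|\le2^d$. For every $T\in\mathcal T$ and every $\rho$, we have $\sum_aB_aT(\rho+a\nu)=0$. It remains to bound $W=\sum_aB_aV(\rho_a)$ from below.

If $d$ is even, all frequencies are odd, and $V$ is a constant plus an element of $\mathcal T$. Since $V(0)+V(\pi)=1$, the constant is $1/2$. Thus $W=B(1)/2$.

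If $d$ is odd, all frequencies are even and $0\in\mathcal F$, so $V$ is a multiple of $\rho$ plus an element of $\mathcal T$. Since $V(\pi)-V(0)=1$, the multiple is $1/\pi$. As $B(1)=0$, we get $W=\nu B'(1)/\pi$.

Now $|1-e^{\mathrm if\nu}|\ge2|f|\nu/\pi$, and $\prod_{f\ne0}|f|=((d-1)!!)^2\ge(d-1)!$. In both cases, therefore,
$$|W|\ge\frac12\left(\frac{2\nu}\pi\right)^d(d-1)!\ \ge\ \frac1{2d}\left(\frac{2\ell}{\pi e}\right)^d\ \ge\ \left(\frac\ell9\right)^d .$$
Take $\gamma_a=B_a/W$. Equation (7) then follows from (6). $\square$

### 5.2 Choosing the Heights

By (7), a change in the distribution of marks can act exactly like a transfer of solid angle between round spheres of the radii
$$x_{il}=R_i+l\eta,\qquad 1\le i\le m,\quad 0\le l<2j .$$
The total solid angle of each sheet is fixed, so the transfers within a sheet must sum to zero. Subject to this constraint, we cancel the moments of the unit sphere.

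**Lemma 5.2** *Suppose $j\le d$ and $mh\le1$. There are real numbers $\epsilon_{il}$ with*
$$\sum_l\epsilon_{il}=0\ \text{ for each }i,\qquad |\epsilon_{il}|\le(500R/h)^j\,R_i^{-d},$$
*such that every even polynomial $P$ of degree less than $2J$ satisfies*

$$P(1)+\sum_{i,l}\epsilon_{il}\,x_{il}^d\,P(x_{il})=0. \tag{8}$$

PROOF: Consider the $J$ disjoint intervals $I_{it}=[x_{i,2t},x_{i,2t+1}]$, where $0\le t<j$. On the $J$-dimensional space of even polynomials of degree less than $2J$, define
$$L_{it}(Q)=\int_{I_{it}}y^{d-1}Q(y)\,dy .$$
If all $L_{it}(Q)$ vanish, then $Q$ has $J$ positive zeros and $J$ negative zeros, so $Q=0$. Hence these functionals have a dual basis $Q_{it}$, and
$$\int_0^1y^{d-1}Q\,dy=\sum_{i,t}\psi_{it}L_{it}(Q),\qquad \psi_{it}=\int_0^1y^{d-1}Q_{it}\,dy .$$
Apply this to $Q=yP'+d\cdot P$, for which $y^{d-1}Q=(y^dP)'$. We obtain (8) with $\epsilon_{i,2t}=\psi_{it}$ and $\epsilon_{i,2t+1}=-\psi_{it}$.

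It remains to bound $\psi_{it}$. The polynomial $Q_{it}$ has a zero $\xi'$ in each of the other $J-1$ intervals, so it is a multiple of $\prod_{\xi'}(y^2-\xi'^2)$. Since $L_{it}(Q_{it})=1$, there is a point $\xi\in I_{it}$ with $0<Q_{it}(\xi)\le1/(\eta R_i^{d-1})$. Therefore

$$|\psi_{it}|\le\frac1{d\eta R_i^{d-1}}\prod_{\xi'}\frac{\xi'^2}{|\xi^2-\xi'^2|}\le\frac{2R}{h}\,R_i^{-d}\prod_{\xi'}\frac{\xi'^2}{|\xi^2-\xi'^2|}. \tag{9}$$

*Zeros on the same sheet.* If $\xi'\in I_{it'}$, then $|\xi-\xi'|\ge|t-t'|\eta$ and $\xi'^2/(\xi+\xi')\le R$. Using $(j-1)!\ge(j/e)^{j-1}$, we see that these factors have product at most
$$\frac{(R/\eta)^{j-1}}{t!\,(j-1-t)!}\le\frac{(2R/\eta)^{j-1}}{(j-1)!}\le\left(\frac{4eR}h\right)^{j-1}.$$

*Zeros on other sheets.* If $\xi'\in I_{i't'}$ with $i'\ne i$, then
$$\xi'\le(1+h)R_{i'},\qquad \xi+\xi'\ge R_i+R_{i'},\qquad |\xi-\xi'|\ge\frac{|R_i-R_{i'}|}{1+h}.$$
So the corresponding factor is at most $e^{3h}\,|1-R_i^2/R_{i'}^2|^{-1}$. Differentiating the identity
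$$\cos\frac{\pi x}2=\prod_{i'\ge1}\left(1-\frac{x^2}{(2i'-1)^2}\right)$$
at $x=2i-1$ gives
$$\prod_{i'\ge1,\ i'\ne i}\left|1-\frac{R_i^2}{R_{i'}^2}\right|^{-1}=\frac4{\pi(2i-1)}\le2 .$$
The factors with $i'>m$ exceed $1$, so the product over $i'\le m$ is also at most $2$. The zeros on other sheets thus contribute at most $(2e^{3mh})^j\le(2e^3)^j$.

Substituting in (9) gives $|\psi_{it}|\le(8e^4R/h)^jR_i^{-d}$, and $8e^4<500$. $\square$

The lemma cancels $mj$ moments, while the exponent in the bound on the weights is only $j$. This is the benefit of using many equally spaced sheets.

### 5.3 A Gaussian Lemma

The following estimate is standard; compare [12].

**Lemma 5.3** *Let $w$ be a signed measure on $[0,R]$ that annihilates the even polynomials of degree less than $2J$. If $\beta:=eR^2/(2J\sigma^2)\le1/4$, then*
$$\left\|\int q_x\,dw(x)\right\|\le2\|w\|\,\beta^J .$$

PROOF: Since $q_x=q_{-x}$, we may replace $w$ by its symmetrization, which annihilates all polynomials of degree less than $2J$. Let $\varphi$ be the density of $\sigma g$. Then
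$$\varphi(y-x)=\varphi(y)\sum_{p\ge0}\frac{(x/\sigma)^p}{p!}\,\mathrm{He}_p(y/\sigma),$$
and the Hermite polynomials satisfy $\mathbb E|\mathrm{He}_p(g)|\le\sqrt{p!}$. Using $p!\ge(p/e)^p$, we get
$$\|w*\varphi\|_{L^1}\le\|w\|\sum_{p\ge2J}\frac{(R/\sigma)^p}{\sqrt{p!}}\le\|w\|\sum_{p\ge2J}\beta^{p/2}\le2\|w\|\beta^J .$$
Taking the image under $y\mapsto|y|$ does not increase the norm. $\square$

### 5.4 Assembling the Pieces

**Proposition 5.4** *Suppose that*

$$mh\le1,\qquad (500R/h)^j\le e^d,\qquad \beta=\frac{eR^2}{2J\sigma^2}\le\frac14. \tag{10}$$

*If an estimator counts components with $n$ samples on all outcomes of the construction, for both values of $k$, then*
$$n\ge\tfrac16\min\big\{(36\ell)^{-d/2},\ \beta^{-J}\big\}.$$

PROOF: The second condition in (10) implies $j\le d$. Lemma 5.2 therefore applies and gives $|\epsilon_{il}|\le(e/R_i)^d$.

*Part 1: the marks.* For $k=0$, give every mark the uniform law $\pi^0(l,a)=1/(2j(d+1))$. For $k=1$, take
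$$\pi_i^1(l,a)=\pi^0(l,a)+\frac{\epsilon_{il}\gamma_a}{\lambda_*}.$$
These numbers sum to $1$ because $\sum_l\epsilon_{il}=0$. They are nonnegative because (3), Lemma 5.1 and the inequality $2j(d+1)\le4^d$ give
$$\frac{|\epsilon_{il}\gamma_a|}{\lambda_*\,\pi^0(l,a)}\le\left(\frac eG\right)^d\left(\frac{18}\ell\right)^d\,2(6\ell)^d\,4^d=2\left(\frac{432e}{G}\right)^d<1 .$$

*Part 2: the averaged laws.* The bumps on each sheet are disjoint, so their effects add. The radial part of $\mathbb E\Lambda$ is therefore
$$k\,q_1+\sum_i\Big[R_i^dq_{R_i}+\lambda_*\sum_{l,a}\pi_i(l,a)\,E_i(l\eta,\rho_a)\Big].$$
Subtract the case $k=0$ from the case $k=1$. By (7) and $\sum_l\epsilon_{il}=0$, the difference is
$$\int q_x\,dw(x),\qquad w=\delta_1+\sum_{i,l}\epsilon_{il}\,x_{il}^d\,\delta_{x_{il}} .$$

By (8), $w$ annihilates the even polynomials of degree less than $2J$. In particular it has total mass zero, so $A$ has the same value in the two cases. Also,
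$$\|w\|\le1+2mj(2e)^d\le mG^d\le A.$$
Lemma 5.3 now shows that the two averaged laws satisfy $\mathrm{TV}(\bar\mu_0,\bar\mu_1)\le\beta^J$.

*Part 3: the samples.* Let $P_0$ and $P_1$ be the sample laws supplied by Lemma 4.1 for $k=0$ and $k=1$. Then
$$\mathrm{TV}(P_0,P_1)\le n^2(36\ell)^d+n\beta^J .$$
The estimator returns $m$ with probability at least $2/3$ under $P_0$, and at most $1/3$ under $P_1$. So the left side is at least $1/3$. If $n$ were below the stated bound, the right side would be less than $1/36+1/6$, a contradiction. $\square$

We can now prove the main theorem by choosing the parameters.

PROOF OF THEOREM 2.1: Since $\tau=1/2$ and $\sigma\le\tau$, we have $\sigma^2=\kappa^2/(4d)$ and $d\ge\kappa^2$. Suppose that $K$ exceeds a large absolute constant, that $K\le d/10$, and that $m\le e^K$. Set
$$\ell=e^{-K},\qquad j=\left\lfloor\frac d{5K}\right\rfloor\ge\frac d{10K}.$$
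Then $mh\le1$ and $500R/h=10^7me^{3K}\le e^{5K}$, so the first two conditions in (10) hold. With $C_1=80eG^2$, we also have

$$\beta=\frac{8eG^2md}{j\kappa^2}\le\frac{C_1mK}{\kappa^2},\qquad J\ge\frac{md}{10K},\qquad(36\ell)^{-d/2}\ge e^{dK/4}. \tag{11}$$

For (a), take $K=(\kappa^2/(8C_1))^{1/3}$ and $m=\lceil K^2\rceil\le2K^2$. By (11), $\beta\le1/4$ and $J\ge dK/10$.

For (b), take $K=\sqrt{\log\kappa}$ and $m=1$. For large $\kappa$, (11) gives $\beta\le1/\kappa=e^{-K^2}$ and $J\ge d/(10K)$.

In both cases the requirements on $K$ and $m$ hold once $\kappa$ exceeds an absolute constant, and $\beta^{-J}\ge e^{dK/10}$. Proposition 5.4 gives $n\ge\frac16e^{dK/10}$, which implies the two stated bounds.

Finally, $m\le\kappa^{4/3}\le d$. By Lemma 3.1, the manifolds lie in a ball of radius $Cm\tau$ and satisfy $N(\mathcal M)\le(Cm)^d$. In case (a) this is at most $\kappa^{2d}$ for large $\kappa$, and in case (b) it is $C^d$. So they belong to the stated classes. $\square$

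## 6 Analysis of Cleaning below the Threshold

We return to general $\tau$ and $D$, and use two facts from [2].

The first is a volume estimate. For $x\in\mathcal M$ and $t\le\tau/4$,

$$2^{-d}v_dt^d\le\operatorname{vol}(\mathcal M\cap B_t(x))\le4^dv_dt^d. \tag{12}$$

The lower bound follows from [2, Lemma 5.3]. For the upper bound, the second fundamental form has norm at most $1/\tau$, and $\mathcal M\cap B_t(x)$ lies in the geodesic ball of radius $2t$ [2, Propositions 6.1 and 6.3]. The sectional curvature is thus at least $-2/\tau^2$, and Bishop's comparison theorem applies. Taking $t=\tau/4$ in (12) gives $N(\mathcal M)\ge12^d$.

The second is a special case of the reconstruction theorem of [2], restated as Proposition 5.2 of [1]. If a finite set is at Hausdorff distance less than $\tau/10$ from $\mathcal M$, then the union of the balls of radius $\tau/2$ around its points deformation retracts onto $\mathcal M$.

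PROOF OF THEOREM 2.2: Define the *degree* of a data point to be the fraction of the other $n-1$ points that lie within distance $4r$ of it. The algorithm keeps the points whose degree is at least $1600^{-d}$ times the largest degree. It returns the nerve of the balls of radius $\tau/2$ around them.

Write $\mu=\mu_{\mathcal M}$, $N_0=N(\mathcal M)$ and $\alpha=4^{-d}/N_0$. The hypothesis says that $\sigma^2D\le r^2/16$. The noise vector $Z$ satisfies $\mathbb E\exp(|Z|^2/4\sigma^2)\le2^D$ given $X$, so

$$\mathbb P\big(|Z|\ge tr/2\,\big|\,X\big)\le2^De^{-t^2D}. \tag{13}$$

*Points near the manifold.* By (12) and (13), $\mu(B_{2r}(x))\ge\frac12\,2^{-d}/N_0\ge\alpha$ for every $x\in\mathcal M$. Hence $\mu(B_{4r}(y))\ge\alpha$ whenever $\operatorname{dist}(y,\mathcal M)\le2r$.

*Other points.* Fix any $y$. An $r$-separated subset of $B_{(t+1)r}(y)$ has at most $(2t+3)^D$ points. By (12) and (13), the contribution to $\mu(B_{4r}(y))$ from sources $X$ with $|X-y|\ge10r$ is therefore at most
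$$\sum_{t=10}^\infty(2t+3)^D\,\frac{4^d}{N_0}\,2^De^{-t^2D}\le\frac{e^{-90D}}{N_0}.$$
The remaining sources, if there are any, lie in a ball of radius $20r$ centered on $\mathcal M$. They contribute at most $80^d/N_0$. Put $\theta=1600^{-d}\alpha/2$. We conclude that $\mu(B_{4r}(y))\le400^d\alpha$ for all $y$, and that $\mu(B_{4r}(y))\le\theta/2$ when $\operatorname{dist}(y,\mathcal M)\ge10r$.

*The sample.* Choose a maximal $2r$-separated subset of $\mathcal M$. By (12), this net has at most $2^dN_0$ points. Apply the multiplicative Chernoff bounds to each degree, conditionally on the point in question. Except with probability $(2n+2^dN_0)e^{-(n-1)\theta/6}$, all of the following hold.

1. Every net point has a data point within distance $2r$.
2. Every data point within $2r$ of $\mathcal M$ has degree at least $\alpha/2$.
3. Every degree is at most $2\cdot400^d\alpha$.
4. Every data point at distance at least $10r$ from $\mathcal M$ has degree less than $\theta$.

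On this event, the threshold used by the algorithm lies in $[\theta,\alpha/2]$. The retained points are therefore $4r$-dense in $\mathcal M$, and they lie at distance less than $10r=\tau/10$ from it. The reconstruction theorem and the nerve theorem give the homotopy type of $\mathcal M$.

Since $1/\theta\le2\cdot6400^dN$ and $N\ge12^d$, the exceptional probability is at most $\delta$ when $n\ge C^dN\log(N/\delta)$. $\square$

## 7 Conclusions

In the model of NSW, a small typical displacement does not guarantee that topology can be learned at polynomial cost. On a hypersurface of high dimension, a single coordinate of Gaussian noise, of any fixed size up to the condition number, can make the number of clusters superpolynomially expensive to find. Under uniform sampling, a condition of the form $\sigma\sqrt{D-d}\le\varepsilon\tau$ yields a polynomial bound exactly when the codimension is at least proportional to $d$.

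For $D\le2d$ we have located the onset of this difficulty at $\sigma\asymp\tau/\sqrt D$. We have not proved an upper bound beyond that level, and we do not know whether the exponent $4/3$ is optimal. Our examples also rely on a hidden component, so they leave open the case in which the manifold is promised to be connected.
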